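\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HT}{\mathbf{H}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{Spectral Laws of Low Eigenvector Entropy:\\ Universal Heavy Tails and a Fractal Origin for the\\ High-Temperature Marchenko--Pastur Law}
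\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One proposed explanation for heavy-tailed spectra in neural networks is that the eigenvectors of an $N\times N$ feature matrix have only $O(N)$ degrees of freedom. So far, this mechanism has been analyzed by replacing the structured matrix with a beta-ensemble, whose spectrum follows the high-temperature Marchenko--Pastur (HTMP) law. We analyze the structured matrices themselves, with eigenvectors confined to a general subset of the orthogonal group. We prove that heavy tails occur for every smooth structure of dimension $O(N)$. If the structure is also delocalized, as Kronecker structure is, the limiting spectrum is exactly Gamma, so that of the inverse matrix is inverse Gamma. The predicted HTMP law, however, is not the limit of any sequence of smooth structures. It is the exact limit for fractal ones: for every $\beta\in(0,1)$, we construct a Cantor set of eigenvector matrices whose uniform measure produces the beta-ensemble at finite $N$, with $\beta$ equal to the Hausdorff dimension per rotation plane.
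\end{abstract}

\section{Introduction}

The weight and feature matrices of trained neural networks often have heavy-tailed spectra, and the shape of the tail predicts model quality \citep{MM21}. \citet{HWM25}, hereafter HWM, proposed a mechanism for this \emph{heavy-tailed mechanistic universality} (HT-MU). In their Master Model, a trained feature matrix has a density of inverse-Wishart type, and implicit bias restricts its eigenvectors. Fewer eigenvector degrees of freedom mean weaker eigenvalue repulsion. They summarize the repulsion by one parameter $\kappa$, and approximate the structured matrix by the beta-ensemble with Dyson index $\kappa/N$. The limiting spectrum of that ensemble is the HTMP law, which has since been used to link spectra to model quality \citep{W26}.

The passage from a structured matrix to a beta-ensemble is a variational approximation with no error bound. It leaves open whether restricting the eigenvectors really produces heavy tails, and which restrictions, if any, produce the HTMP law. We address both questions without approximation. Our contributions are as follows.

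\begin{itemize}[leftmargin=5mm]
\item \textbf{Universality of Heavy Tails.} Every smooth eigenvector structure of dimension $O(N)$ has a heavy spectral tail, with bounds that are uniform in $N$ and in the structure. In the Master Model, every limit has an inverse Gamma law at zero and a power law at infinity, whose exponent moves in integer steps (Theorem~\ref{thm:tails}).
\item \textbf{A Universal Limit Law.} All delocalized structures of dimension $O(N)$ share one limiting spectrum, the Gamma law. Their repulsion is absorbed by outliers (Theorem~\ref{thm:gamma}). This solves the Kronecker-like and commuting-block classes, which HWM treated numerically.
\item \textbf{A Fractal Origin for the HTMP Law.} No sequence of smooth structures has the predicted HTMP limit (Theorem~\ref{thm:nogo}). An explicit fractal structure yields the beta-ensemble exactly, and hence yields every HTMP law (Theorem~\ref{thm:fractal}).
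\end{itemize}

Section~\ref{sec:background} reviews the HTMP law and earlier work, and Section~\ref{sec:framework} defines the ensembles. The results are stated in Section~\ref{sec:results} and applied in Section~\ref{sec:applications}. Section~\ref{sec:conclusions} records what remains open. The proofs are in the appendices.

\section{Eigenvector Entropy and the HTMP Law}\label{sec:background}

For $a,\kappa>0$, let $\HT_{a,\kappa}$ be the law on $(0,\infty)$ with density
\begin{equation}\label{eq:htmp}
x^{a-1}e^{-x}h_{a,\kappa}(x),\qquad
h_{a,\kappa}(x)=\frac{|U(\kappa/2,1-a,-x)|^{-2}}{\Gamma(1+\kappa/2)\,\Gamma(a+\kappa/2)},
\end{equation}
where $U$ is Tricomi's function. Its mean is $a+\kappa/2$. Rescaled to have mean one, it is the law $\mathbf{HTMP}_{\gamma,\kappa}$ of HWM, with $\gamma=\kappa/(2a+\kappa)$. If $N\beta_N\to\kappa$ and $a_N\to a$, then $\HT_{a,\kappa}$ is the almost sure limit of the empirical distribution of the ensemble with density proportional to
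\begin{equation}\label{eq:beta}
\prod_{i}\lambda_i^{a_N-1}e^{-\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|^{\beta_N}.
\end{equation}
The density was found by \citet{ABMV13}. The convergence and the mean are in \citet[Theorems 1.1 and 3.5, Lemma 2.1]{TT21}.

\paragraph{Approaches to Reduced Repulsion.} Earlier work falls into three groups.
\begin{itemize}[leftmargin=5mm]
\item \textbf{Models of Beta-Ensembles.} General Dyson indices arise from tridiagonal matrices with chi-distributed entries \citep{DE02}. They also arise from matrix diffusions with different noise levels along eigenvalues and eigenvectors \citep{ABG12,HIM23}. In these models, $\beta$ is a parameter of the entry distribution or of the dynamics. \citet{E10} proposed treating $\beta$ formally as a non-integer dimension.
\item \textbf{Particular Constraints.} \citet{PPW06} give conditions under which level repulsion survives linear constraints on Gaussian matrices. \citet{M23} finds the limiting spectrum of a fixed number of commuting Gaussian matrices. There the eigenvectors still have order $N^2$ degrees of freedom.
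\item \textbf{Variational Approximation.} HWM study five structured classes, and choose for each the nearest beta-ensemble in Kullback--Leibler divergence. They observe that the resulting $\kappa$ is close to $2/N$ times the number of eigenvector degrees of freedom.
\end{itemize}

\paragraph{A Direct Approach.} We keep the eigenvector set general and use its exact volume. The outcome is summarized below.

\begin{tcolorbox}
\textbf{Metatheorem} (Theorems~\ref{thm:tails}--\ref{thm:fractal}). Suppose that the eigenvectors range over a set of dimension about $\kappa N/2$.
\begin{itemize}[leftmargin=*,nosep]
\item If the set is \textbf{smooth}, heavy tails appear, but the predicted HTMP law does not.
\item If it is smooth and \textbf{delocalized}, the limit law does not depend on $\kappa$.
\item For a suitable \textbf{fractal} set, the limit law is exactly HTMP.
\end{itemize}
\end{tcolorbox}

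\section{Modeling Framework}\label{sec:framework}

\subsection{Eigenvector Structures}

Write $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, and let $\cH^\theta$ be $\theta$-dimensional Hausdorff measure for the Frobenius norm.

\begin{definition}[\textsc{Structure}]
A \emph{structure of dimension} $\theta\ge0$ is a compact set $\Q\subset O(N)$ whose \emph{Weyl factor}
\[
w(\lambda)=\cH^\theta\big(\{Q\Lambda Q^\top:Q\in\Q\}\big)
\]
is positive and finite whenever the $\lambda_i$ are distinct. Its \emph{eigenvector entropy} is $\kappa(\Q)=2\theta/N$. It is \emph{smooth} if $\theta$ is an integer and $\Q$ is covered by countably many $C^1$ submanifolds of dimension $\theta$.
\end{definition}

Compact submanifolds, closed subgroups and compact semialgebraic sets are all smooth. For these, $w(\lambda)\,\dd\lambda$ is the eigenvalue marginal of the Riemannian volume on the matrix class, counted with multiplicity. This is the uniform measure used by HWM, and all five of their classes are smooth.

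For orthogonal $Q$ and $Q'$,
\begin{equation}\label{eq:metric}
\|Q\Lambda Q^\top-Q'\Lambda Q'^\top\|_F^2=\sum_{i,j}(\lambda_i-\lambda_j)^2\,(Q^\top Q')_{ij}^2 .
\end{equation}
Hence $w$ is homogeneous of degree $\theta$, and $w(\lambda')\ge w(\lambda)$ whenever $|\lambda'_i-\lambda'_j|\ge|\lambda_i-\lambda_j|$ for all $i,j$.

\subsection{Structured Ensembles}

\begin{tcolorbox}
\textbf{Structured Master Model.} The eigenvalues have density on $(0,\infty)^N$ proportional to
\begin{equation}\label{eq:model}
w(\lambda)\prod_{i=1}^N f(\lambda_i),
\end{equation}
where $f$ is one of the following probability densities:
\[
\text{(F)}\quad f(x)\propto x^{-\alpha}e^{-1/x},\ \ \alpha>1;\qquad\qquad
\text{(W)}\quad f(x)\propto x^{a-1}e^{-x},\ \ a>0 .
\]
\end{tcolorbox}

The \emph{feature ensemble} (F) is the Master Model of HWM with identity covariance and a uniform prior on the structured class. Its scale parameter can be set to one because $w$ is homogeneous. Statements about (F) apply to those structures for which \eqref{eq:model} is integrable.

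The \emph{weight ensemble} (W) is the structured Wishart matrix, and it is always integrable. Its inverse has a density of Master Model form, with a prior that is uniform in the inverse matrix. For beta-ensembles, inversion exchanges (F) and (W). This fails for general structures, so we treat both.

The parameters $\alpha$ and $a$ are fixed, as in the finite-$\kappa$ regime of HWM. We write $X$ for a uniformly chosen eigenvalue, and call its law the \emph{mean spectral law}.

\subsection{A Weyl Formula for All Smooth Structures}\label{sec:weyl}

Let $\Q$ be smooth, and let $\Q_0\subset\Q$ be a Borel set of representatives modulo the signs of the columns. At $\cH^\theta$-almost every $Q$, the tangent space is $Q\mathfrak T_Q$, where $\mathfrak T_Q$ is a $\theta$-dimensional space of antisymmetric matrices. Choose an orthonormal basis $\Omega^1,\dots,\Omega^\theta$ of $\mathfrak T_Q$. For each pair $e=\{i,j\}$ with $i<j$, set
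\[
v_e=\sqrt2\,(\Omega^1_{ij},\dots,\Omega^\theta_{ij})^\top,\qquad \Delta_e=|\lambda_i-\lambda_j|,
\]
so that $\sum_e v_ev_e^\top=I$. The differential of $Q\mapsto Q\Lambda Q^\top$ sends $Q\Omega$ to $Q[\Omega,\Lambda]Q^\top$. The area formula therefore gives
\begin{equation}\label{eq:weyl}
w(\lambda)=\int_{\Q_0}J_Q(\lambda)\,\cH^\theta(\dd Q),\qquad
J_Q(\lambda)=\sqrt{\det A},\qquad A=\sum_e\Delta_e^2\,v_ev_e^\top .
\end{equation}
Put $b_e=\Delta_eA^{-1/2}v_e$ and $p_e=|b_e|^2$. Then
\begin{equation}\label{eq:charges}
\sum_eb_eb_e^\top=I,\qquad 0\le p_e\le1,\qquad \sum_ep_e=\theta,\qquad
p_e=\frac{\partial\log J_Q}{\partial\log\Delta_e}.
\end{equation}
So every smooth structure is a log-gas with total charge $\theta$, in which the pair $e$ carries the charge $p_e$. The beta-ensemble spreads this charge equally over all pairs. In a structured ensemble, the charges depend on the eigenvalues, and our proofs follow where they go.

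\section{Heavy-Tailed Spectral Behavior}\label{sec:results}

\subsection{Tail Behavior}

The first result confirms the qualitative prediction of HWM. It is proved in Appendix~\ref{app:tails}.

\begin{theorem}[\textsc{Universal Heavy Tails}]\label{thm:tails}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In \textup{(F)}, every structure, smooth or not, satisfies $\P(X>t)\ge\int_t^\infty f$ for all $t\ge2/\alpha$.
\item In \textup{(W)}, every smooth structure with $\kappa(\Q)\le\bar\kappa$ satisfies
\[
c\,t^{-a}\le\P(1/X>t)\le C\,t^{-\min(a,1)}\qquad\text{for all }t\ge1,
\]
where $c,C>0$ depend only on $a$ and $\bar\kappa$.
\item In \textup{(F)}, every sequence of smooth structures has a subsequence along which the entropies converge to some $\kappa$ and the mean spectral laws converge in total variation. Every such limit has a continuous density $\rho$ with
\[
\rho(x)\sim c_-x^{-\alpha}e^{-1/x}\ \text{ as }x\to0^+,\qquad
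\rho(x)\sim c_+x^{-\alpha+d}\ \text{ as }x\to\infty,
\]
where $c_\pm>0$ and $d$ is an \emph{integer} with $\kappa\le d<\alpha-1$.
\end{enumerate}
\end{theorem}

In our notation, Theorem 4.3 of HWM predicts $x^{-\alpha}e^{-1/x}$ at zero and $x^{-\alpha+\kappa}$ at infinity. By (c), the first prediction is correct for all smooth structures. The second is a lower bound, and it is strict whenever $\kappa$ is not an integer. For $a\le1$, part (b) shows that all smooth structures of bounded entropy have the same tail exponent.

\subsection{Delocalized Structures}

A sequence of smooth structures is \emph{delocalized} if
\[
\delta_N:=\operatorname*{ess\,sup}_{Q}\ \frac1N\sum_{i=1}^N\ \sup_{\Omega\in\mathfrak T_Q,\ \|\Omega\|_F\le1}|\Omega \mathbf e_i|^2\longrightarrow0,
\]
where $\mathbf e_i$ are the coordinate vectors. In words, a typical eigenvector cannot move unless many others move with it. The next result is proved in Appendix~\ref{app:gamma}.

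\begin{theorem}[\textsc{Gamma Universality}]\label{thm:gamma}
Consider \textup{(W)} for a delocalized sequence with $N\to\infty$ and $\kappa(\Q_N)\to\kappa<\infty$. The empirical spectral distribution converges weakly, in probability, to the Gamma law with shape $a$. That of the inverse matrix thus converges to the inverse Gamma law, with density $x^{-a-1}e^{-1/x}/\Gamma(a)$. Moreover,
\[
\lim_{L\to\infty}\lim_{N\to\infty}\E\Big[\frac1N\sum_i\lambda_i\ind\{\lambda_i>L\}\Big]=\frac\kappa2 .
\]
\end{theorem}

\subsection{Smooth Structures Do Not Give the HTMP Law}

\begin{theorem}[\textsc{Rigidity}]\label{thm:nogo}
Let $\rho_n$ be the mean spectral laws of any sequence of smooth structures, of any sizes.
\begin{enumerate}[label=(\alph*)]
\item In \textup{(F)}, $\rho_n$ does not converge weakly to the law of $s/Y$ with $Y\sim\HT_{a,r}$, for any $s,a,r>0$.
\item In \textup{(W)} with parameter $a$, if the entropies are bounded, then $\rho_n$ does not converge weakly to $\HT_{a,r}$, for any $r>0$.
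\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nogo}. The mean of the HTMP law forces an eigenvalue to carry charge $r$ on average, while its tail forbids a charge greater than $r$. For a determinant such as \eqref{eq:weyl}, equality is possible only if $r$ is an integer and a typical eigenvalue has exactly $r$ partners, each with charge one. The function $h_{a,r}$ would then be a polynomial up to an exponentially small error, which it is not.

\subsection{Fractal Structures Do}

\begin{theorem}[\textsc{The Dyson Index as a Dimension}]\label{thm:fractal}
For every $N\ge2$ and $\beta\in(0,1)$, there is a structure $\Q\subset SO(N)$ of dimension $\beta\binom N2$ with
\[
w(\lambda)=c_{N,\beta}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\]
For $\beta=\kappa/N$, the empirical spectral distribution in \textup{(W)} converges to $\HT_{a,\kappa}$. In \textup{(F)} with $\alpha>\kappa+1$, it converges to the law of $1/Y$ with $Y\sim\HT_{\alpha-1-\kappa,\kappa}$.
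\end{theorem}

The set $\Q$ is constructed in Appendix~\ref{app:fractal}. It consists of infinite products of rotations with geometrically decreasing angles. Near each of its points, it looks like a product of $\binom N2$ Cantor sets of dimension $\beta$, one for each plane spanned by two of the current eigenvectors. The Weyl factor does not involve $f$, so the same set realizes the beta-ensemble for every potential.

\section{Applications}\label{sec:applications}

\subsection{Kronecker-Like and Commuting-Block Matrices}

Let $N=mn$. The Kronecker-like class, which HWM suggest for activation and neural tangent kernel matrices, is $\Q=\{Q_1\otimes Q_2:Q_1\in O(n),\,Q_2\in O(m)\}$. The commuting-block class is $\Q=\{I_n\otimes Q_2:Q_2\in O(m)\}$.

\begin{corollary}
Theorem~\ref{thm:gamma} applies to the Kronecker-like class when $m,n\to\infty$ and $m/n\to\tau\in(0,\infty)$, with $\kappa=\tau+1/\tau$. It applies to the commuting-block class when $n\to\infty$ and $m/n\to\kappa<\infty$.
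\end{corollary}

\begin{proof}
In the first class, $\theta=\binom n2+\binom m2$, and the tangent vectors are $\Omega=\Omega_1\otimes I+I\otimes\Omega_2$. They satisfy $\|\Omega\|_F^2=m\|\Omega_1\|_F^2+n\|\Omega_2\|_F^2$ and $|\Omega\mathbf e_i|^2\le\|\Omega_1\|_F^2+\|\Omega_2\|_F^2$. So $\delta_N\le1/\min(m,n)$. In the second class, $\theta=\binom m2$ and $\Omega_1=0$, so $\delta_N\le1/n$.
\end{proof}

For $\kappa>0$, these classes therefore have a bulk together with outliers that carry a fixed share of the expected trace, although no spike was put into the covariance. The inverse matrix has an inverse Gamma law over its whole bulk. This is the shape that HWM (Appendix A.1) fit to neural tangent kernels at initialization.

It is necessary to use (W) here. By Appendix~\ref{app:tails}, (F) is integrable only if $\dim\{\Omega\mathbf e_i:\Omega\in\mathfrak T_Q\}<\alpha-1$. This dimension is $m+n-2$ for the first class and $m-1$ for the second.

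\subsection{Interpreting a Fitted $\kappa$}

Eigenvector entropy alone does not determine the spectrum. Table~\ref{tab:three} lists three structures with the same limiting entropy and three different limit laws. The first two laws have different means, and both differ from the third by Theorem~\ref{thm:nogo}. A value of $\kappa$ fitted to a spectrum therefore counts eigenvector degrees of freedom only under a further geometric assumption.

\begin{table}[ht]
\centering
\begin{tabular}{lclc}
\toprule
\textbf{Structure} & $\lim\kappa(\Q_N)$ & \textbf{Limit law in (W)} & \textbf{Mean}\\
\midrule
Kronecker-like, $m=n$ & 2 & Gamma & $a$\\
Block diagonal, $3\times3$ blocks & 2 & Mean spectral law of one block & $a+1$\\
Cantor set, $\beta=2/N$ & 2 & $\HT_{a,2}$ & $a+1$\\
\bottomrule
\end{tabular}
\caption{Equal eigenvector entropy, different spectra.}\label{tab:three}
\end{table}

\section{Conclusions}\label{sec:conclusions}

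Within the Master Model, low eigenvector entropy does produce heavy tails, and no beta-ensemble approximation is needed to see this. The full spectral law depends on the geometry of the eigenvector set. Delocalized smooth sets give the Gamma law, while the predicted HTMP law requires a non-smooth set.

Several questions remain. Theorem~\ref{thm:nogo} gives no numerical bound on the distance to the HTMP law, so that law may still fit some smooth structures well. Theorem~\ref{thm:tails}(b) does not determine the exponent when $a>1$. Finally, our results concern the ensembles \eqref{eq:model} and not training dynamics. Whether an optimizer can generate the geometry of Theorem~\ref{thm:fractal} is open.

\appendix

\section{Estimates for a Tagged Eigenvalue}\label{app:tools}

For a smooth structure, sample $(Q,\lambda)$ with density proportional to $J_Q(\lambda)\prod_jf(\lambda_j)$ with respect to $\cH^\theta|_{\Q_0}\otimes\dd\lambda$. Choose an index $i$ uniformly and independently, and put $X=\lambda_i$. Let $\cG$ be the $\sigma$-field generated by $i$, $Q$ and $(\lambda_j)_{j\ne i}$.

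Given $\cG$, the variable $X$ has density $f(y)g(y)$, where $g$ is $J_Q$ as a function of $\lambda_i=y$, normalized so that $\int fg=1$. The mean spectral law thus has density $f\,\E g$. Since $\int f=1$,
\begin{equation}\label{eq:glow}
\P(g(X)<\delta)\le\delta\quad\text{for all }\delta>0,\qquad\text{and so}\qquad \E\log^+(1/g(X))\le1 .
\end{equation}
For $L\ge1$, define
\[
k=\sum_{j\ne i}p_{ij},\qquad B_L=\ind\{X\le L\}\sum_{j\ne i:\ \lambda_j\le L}b_{ij}b_{ij}^\top,\qquad k_L=\tr B_L .
\]
Then $0\preceq B_L\preceq I$, $k_L\le k$ and $\E k=\kappa(\Q)$. The measure $\nu=\E\sum_{j\ne i}p_{ij}\delta_{(X,\lambda_j)}$ is symmetric and has mass $\kappa(\Q)$, and $\nu([0,L]^2)=\E k_L$.

\subsection{A Determinant Inequality}

The following is the Ball--Barthe inequality \citep{B98}. We recall the proof because we will need the random set $\cT$ in it, which is a determinantal process \citep{L03}.

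\begin{lemma}\label{lem:det}
If $V=\sum_eu_eu_e^\top$ is a positive definite $\theta\times\theta$ matrix and $m_e>0$, then
\[
\det\Big(\sum_em_eu_eu_e^\top\Big)\ge\det V\prod_em_e^{\,u_e^\top V^{-1}u_e}.
\]
\end{lemma}

\begin{proof}
Let $\cT$ be a random set of $\theta$ indices with $\P(\cT=T)=\det((u_e)_{e\in T})^2/\det V$. By the Cauchy--Binet formula, the left side equals $\det V\cdot\E\prod_{e\in\cT}m_e$. Differentiating in $m_e$ at $m\equiv1$ gives $\P(e\in\cT)=u_e^\top V^{-1}u_e$. Now apply Jensen's inequality.
\end{proof}

For $u_e=\Delta_ev_e$, we view $\cT$ as a random graph on $\{1,\dots,N\}$. Given $(Q,\lambda)$, it contains the edge $e$ with probability $p_e$.

\subsection{The Loop Equation}

Write $\cS\varphi=\varphi'+\varphi f'/f$ and $D\varphi(x,z)=(\varphi(x)-\varphi(z))/(x-z)$. We adapt the change of variables of \citet{J98}.

\begin{lemma}\label{lem:loop}
Let $\varphi$ be Lipschitz and piecewise $C^1$ on $[0,\infty)$, with $\varphi(0)=0$.
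\begin{enumerate}[label=(\roman*)]
\item For every structure, $\E[1+Xf'(X)/f(X)]=-\kappa(\Q)/2$. If $\varphi$ is nondecreasing, then $\E\,\cS\varphi(X)\le0$.
\item For a smooth structure, $\E\,\cS\varphi(X)+\frac12\int D\varphi\,\dd\nu=0$. If $\varphi$ is also bounded, and $\xi(\lambda)$ is $C^1$ and bounded with bounded gradient, then
\[
\E\Big[\sum_j\varphi(\lambda_j)\partial_j\xi+\xi\sum_j\cS\varphi(\lambda_j)+\xi\sum_{j<l}p_{jl}D\varphi(\lambda_j,\lambda_l)\Big]=0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For small $|s|$, the map $T_s(x)=x+s\varphi(x)$ is a bijection of $(0,\infty)$. Applying it to every coordinate gives
\[
\E\,\xi(\lambda)=\E\Big[\xi(T_s\lambda)\,\frac{w(T_s\lambda)}{w(\lambda)}\prod_j\frac{T_s'(\lambda_j)f(T_s\lambda_j)}{f(\lambda_j)}\Big].
\]
By monotonicity and homogeneity, the ratio of Weyl factors is $1+O(s)$, uniformly in $\lambda$. The logarithm of the product is at most $C|s|(N+Y)$ in absolute value, where $Y=\sum_j\lambda_j$ in (W) and $Y=\sum_j\lambda_j^{-1}$ in (F). Rescaling $\lambda$ by a factor of two shows that $\E e^{Y/2}<\infty$. So the difference quotients at $s=0$ are dominated.

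For (i), take $\xi\equiv1$. The ratio of Weyl factors equals $(1+s)^\theta$ if $\varphi(x)=x$, and it is at least one if $\varphi$ is nondecreasing and $s>0$. For (ii), the same identity holds with $J_Q$ in place of $w$. Differentiate it using \eqref{eq:charges}.
\end{proof}

In (W), part (i) gives $\E X=a+\kappa(\Q)/2$.

\subsection{Moving One Eigenvalue}

Let $\bar g(R)=R^{-1}\int_R^{2R}g$ and $c_0=\sup_{z>0}\int_1^2\log(z/|y-z|)\,\dd y$. The integral is continuous in $z$, tends to $-\infty$ at zero and tends to $0^+$ at infinity. So $0<c_0<\infty$.

\begin{lemma}\label{lem:move}
On the event $\{X\le L\}$,
\begin{align}
\bar g(R)&\ge g(X)\exp\Big(-c_0k-\sum_{j\ne i}p_{ij}\log^+(L/\lambda_j)\Big)&&\text{for all }R>0,\label{eq:move1}\\
\bar g(R)&\ge g(X)\,e^{-c_0k}\det(I+uB_L)^{1/2}&&\text{for all }R\ge2L,\label{eq:move2}
\end{align}
where $u=(R/L-1)^2-1$. Also, $\det(I+uB_L)^{1/2}\ge(R/L-1)^{k_L}$.
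\end{lemma}

\begin{proof}
We have $g(y)^2/g(X)^2=\det\sum_em_eb_eb_e^\top$, where $m_{ij}=(y-\lambda_j)^2/(X-\lambda_j)^2$, and $m_e=1$ if $i\notin e$. Since $|X-\lambda_j|\le\max(L,\lambda_j)$,
\begin{equation}\label{eq:avg}
\frac1R\int_R^{2R}\tfrac12\log m_{ij}\,\dd y\ge-c_0-\log^+(L/\lambda_j).
\end{equation}
Apply Lemma~\ref{lem:det} with $u_e=b_e$ and average the logarithm over $[R,2R]$. As $\log\bar g(R)$ is at least the average of $\log g$, this proves \eqref{eq:move1}.

Now let $R\ge2L$. If $\lambda_j\le L$, then $m_{ij}\ge1+u$ on $[R,2R]$. Lower these multipliers to $1+u$, which cannot increase the determinant, and absorb them into the vectors. Apply Lemma~\ref{lem:det} with $V=I+uB_L$. The remaining multipliers $m_{ij}$ have $\lambda_j>L$, and their exponents are $b_{ij}^\top V^{-1}b_{ij}\le p_{ij}$. Averaging and using \eqref{eq:avg} proves \eqref{eq:move2}. The last claim holds because $1+u\mu\ge(1+u)^\mu$ for $\mu\in[0,1]$.
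\end{proof}

In both ensembles, $f(y)\ge ce^{-2y}$ for $y\ge1$. Since $\int fg=1$,
\begin{equation}\label{eq:gbar}
\bar g(R)\le Ce^{4R}\qquad\text{for }R\ge1 .
\end{equation}
Taking $R=L(2+k)$ in \eqref{eq:move2} gives
\begin{equation}\label{eq:gup}
g(X)\,(1+k)^{k_L}\le e^{C_L(1+k)}\qquad\text{on }\{X\le L\},
\end{equation}
where $C_L$ depends only on $L$ and $f$. Taking logarithms and using \eqref{eq:glow},
\begin{equation}\label{eq:ui}
\E[k_L\log(1+k_L)]\le1+C_L(1+\kappa(\Q)).
\end{equation}
So for each $L$, the variable $k_L$ is uniformly integrable over all smooth structures of bounded entropy.

\begin{lemma}\label{lem:lower}
Suppose that $\kappa(\Q)\le\bar\kappa$, $\P(X\le L)\ge\frac12$, and $\E X^{-s}\le C_1$ for some $s>0$. Then $\E\bar g(R)\ge c$ for all $R>0$, where $c>0$ depends only on $f,\bar\kappa,L,s,C_1$.
\end{lemma}

\begin{proof}
By \eqref{eq:move1}, $\bar g(R)\ge e^{-Y}$ on $\{X\le L\}$, where
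\[
Y=\log^+(1/g(X))+c_0k+\sum_{j\ne i}p_{ij}\log^+(L/\lambda_j).
\]
By the symmetry of $\nu$, the last term has expectation $\E[k_L\log^+(L/X)]$ on $\{X\le L\}$. Young's inequality $xy\le x\log(1+x)+e^y$, valid for $x,y\ge0$, gives
\[
s\,\E[k_L\log^+(L/X)]\le\E[k_L\log(1+k_L)]+L^sC_1 .
\]
With \eqref{eq:glow} and \eqref{eq:ui}, this bounds $\E[Y\mid X\le L]$ by a constant $C$. Jensen's inequality then gives $\E\bar g(R)\ge e^{-C}/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tails}}\label{app:tails}

\paragraph{Part (a).} Let $F(x)=\int_0^xf$ and $\bar F=1-F$. Define the continuous function $\varphi$ to be $\bar F(t)F/f$ on $(0,t]$ and $F(t)\bar F/f$ on $[t,\infty)$. Then $\cS\varphi=\bar F(t)-\ind_{(t,\infty)}$. Since $\varphi=O(x^2)$ at zero and $\varphi=O(x)$ at infinity, $\varphi f'/f$ is bounded, and so $\varphi$ is Lipschitz. Next,
\[
\frac{F(x)}{f(x)}=x\int_0^1y^{-\alpha}e^{-(1/y-1)/x}\,\dd y,\qquad
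\frac{\bar F(x)}{f(x)}=\int_0^\infty\frac{f(x+y)}{f(x)}\,\dd y .
\]
The first expression is increasing. The second is nondecreasing on $[2/\alpha,\infty)$, where $\log f$ is convex. Lemma~\ref{lem:loop}(i) now gives $\bar F(t)\le\P(X>t)$.

\paragraph{Part (b).} Let $s=\min(a,1)$ and $\varepsilon=1/t$. The function $\varphi(x)=\min(x\varepsilon^{-s},x^{1-s})$ is Lipschitz and nondecreasing, and
\[
\cS\varphi(x)\ge a\varepsilon^{-s}\ind\{x<\varepsilon\}-x^{1-s}.
\]
By Lemma~\ref{lem:loop}(i),
\[
a\varepsilon^{-s}\,\P(X<\varepsilon)\le\E X^{1-s}\le(a+\bar\kappa/2)^{1-s}.
\]
This is the upper bound. It also bounds $\E X^{-s/2}$, so Lemma~\ref{lem:lower} applies with $L=1+2a+\bar\kappa$. Hence
\[
\P(X<\varepsilon)\ge\frac\varepsilon2\Big(\min_{[\varepsilon/2,\varepsilon]}f\Big)\,\E\bar g(\varepsilon/2)\ge c\,\varepsilon^a .
\]

\paragraph{Part (c).} By the Cauchy--Binet formula, $g(y)^2$ is a positive combination of the polynomials $\prod_{j\in S}(y-\lambda_j)^2$, where $S$ ranges over the possible neighborhoods of $i$ in $\cT$. It is nonnegative on $\R$, so $g=|P|$ for a complex polynomial $P$. Every linearly independent subset of the $v_e$ extends to a basis, so
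\[
k\le\max_S|S|=\deg P=\dim\mathrm{span}\{v_{ij}:j\ne i\}=\dim\{\Omega\mathbf e_i:\Omega\in\mathfrak T_Q\}.
\]
Integrability of $fg$ forces $\deg P\le d_*$ almost surely, where $d_*$ is the largest integer less than $\alpha-1$. In particular, $\kappa(\Q)\le d_*$.

The polynomials with $\deg P\le d_*$ and $\int f|P|=1$ form a compact set. Hence
\begin{equation}\label{eq:dom}
g(y)\le C(1+y)^{d_*},
\end{equation}
and along a subsequence the entropies converge to some $\kappa$ and $P$ converges in law to some $P_\infty$. By dominated convergence, the mean spectral laws converge in total variation to $fh$, where $h=\E|P_\infty|$ is continuous on $[0,\infty)$. Every limit arises in this way. Let $d$ be the essential supremum of $\deg P_\infty$. Then $h(y)/y^d$ tends to the expected modulus of the coefficient of $y^d$, which is positive.

By \eqref{eq:dom}, Lemma~\ref{lem:lower} applies uniformly along the sequence. So $R^{-1}\int_R^{2R}h\ge c$ for all $R$, and $h(0)>0$.

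Finally, suppose that $d<\kappa'<\kappa$. By the symmetry of $\nu$, we have $\E k_L\ge\kappa(\Q)-2d_*\P(X>L)$. Since $k_L\le d_*$, there are $L$ and $\delta>0$ such that eventually $\P(k_L>\kappa')\ge2\delta$. By \eqref{eq:glow} and \eqref{eq:move2},
\[
\E\bar g(R)\ge\delta^2e^{-c_0d_*}(R/L-1)^{\kappa'}\qquad\text{for }R\ge2L .
\]
In the limit, this contradicts $h(y)=O(y^d)$. So $d\ge\kappa$. \qed

\section{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}

\paragraph{Step 1: $A$ has few small eigenvalues.} Let $\omega_1,\dots,\omega_N$ be independent uniform variables on $[0,1]$, independent of $(Q,\lambda)$, and put $\lambda'=\lambda+\omega$. The ratio of the joint density at $(Q,\lambda')$ to that at $(Q,\lambda)$ has expectation at most one. By Jensen's inequality and the upper bound of Theorem~\ref{thm:tails}(b),
\[
\E\log\frac{J_Q(\lambda')}{J_Q(\lambda)}\le\E\sum_j\log\frac{f(\lambda_j)}{f(\lambda'_j)}\le N\big(1+|a-1|\,\E\log(1+1/X)\big)\le CN .
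\]
Apply Lemma~\ref{lem:det} with $u_e=(1+\Delta_e^2)^{1/2}v_e$, so that $V=I+A$. This gives
\[
2\log J_Q(\lambda')\ge\log\det(I+A)+\sum_e\tilde p_e\log\frac{\Delta_e(\lambda')^2}{1+\Delta_e(\lambda)^2},
\]
where the $\tilde p_e\ge0$ sum to $\theta=O(N)$ and do not depend on $\omega$. The function $x\mapsto\E\log\big((x+\omega_1-\omega_2)^2/(1+x^2)\big)$ is continuous and vanishes at $\pm\infty$, so it is bounded below. Therefore
\begin{equation}\label{eq:logdet}
\E\log\det(I+A^{-1})\le CN .
\end{equation}

\paragraph{Step 2: $B_L$ has small operator norm.} Fix $\eta\in(0,1)$, and let $\Pi$ be the spectral projection of $A$ onto $(0,\eta)$. By \eqref{eq:logdet}, $\E\tr\Pi\le CN/\log(1/\eta)$. Since $B_L\succeq0$,
\[
\|B_L\|\le\tr(\Pi B_L)+\|(I-\Pi)B_L(I-\Pi)\|\le\tr(\Pi B_L)+\frac{L^2}\eta\Big\|\sum_{j\ne i}v_{ij}v_{ij}^\top\Big\| .
\]
The last norm is twice the supremum in the definition of $\delta_N$. The sum of the matrices $B_L$ over all choices of $i$ is at most $2I$. Averaging over $i$ gives
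\[
\E\|B_L\|\le\frac{C}{\log(1/\eta)}+\frac{2L^2\delta_N}\eta .
\]
As $\eta$ is arbitrary, $\E\|B_L\|\to0$.

\paragraph{Step 3: The charge leaves the bulk.} Fix $R>2L$, and let $u$ be as in Lemma~\ref{lem:move}. If $u\|B_L\|\le1$, then $\log\det(I+uB_L)\ge uk_L/2$. On this event, \eqref{eq:move2} and \eqref{eq:gbar} give
\[
uk_L/4\le C+4R+c_0k+\log^+(1/g(X)).
\]
The complementary event contributes $o(1)$ to $\E k_L$, by Step 2 and \eqref{eq:ui}. So $\limsup_N\E k_L\le CR/u$. Since $u\sim R^2/L^2$ as $R\to\infty$, we obtain $\nu([0,L]^2)=\E k_L\to0$ for every $L$.

\paragraph{Step 4: The limit.} Let $\varphi\in C_c^\infty(0,\infty)$. Then $D\varphi$ is bounded, and $D\varphi(x,z)\to0$ as $\max(x,z)\to\infty$. By Step 3, $\int|D\varphi|\,\dd\nu\to0$. Lemma~\ref{lem:loop}(ii) with $\xi=N^{-1}\sum_j\cS\varphi(\lambda_j)$ gives
\[
\E\xi^2\le\frac{C_\varphi}N+C_\varphi\int|D\varphi|\,\dd\nu\longrightarrow0 .
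\]
The mean spectral laws are tight in $(0,\infty)$, by the formula for $\E X$ and Theorem~\ref{thm:tails}(b). So the empirical distributions are tight as random measures. Every subsequential limit $\mu$ almost surely satisfies $\int(\varphi f)'f^{-1}\,\dd\mu=0$ for a countable dense family of $\varphi$, and hence for all $\varphi$. Thus $\mu/f$ has zero distributional derivative, and $\mu=f\,\dd x$.

The last assertion follows by subtracting $\E[X\ind\{X\le L\}]\to\int_0^Lxf$ from $\E X\to a+\kappa/2$. \qed

\section{Proof of Theorem~\ref{thm:nogo}}\label{app:nogo}

We use two standard facts about Tricomi's function \citep[\S13.2(iii) and 13.7.3]{NIST}. First, $h_{a,r}$ has a finite positive limit at zero. Second, it has the asymptotic expansion
\begin{equation}\label{eq:series}
h_{a,r}(x)\sim Cx^r\,\Psi(1/x)^{-2}\ \text{ as }x\to\infty,\qquad
\Psi(t)=\sum_{l\ge0}\frac{(r/2)_l\,(a+r/2)_l}{l!}\,t^l,
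\end{equation}
where $C>0$ and $(\cdot)_l$ is the rising factorial. For $r>0$, the series $\Psi$ has radius of convergence zero.

Suppose that $\rho_n$ converges to one of the excluded laws $\rho=fh$. In (W), $h$ is proportional to $h_{a,r}$. In (F), the density of $s/Y$ is asymptotic to $cx^{-a-1-r}e^{-s/x}$ at zero. Theorem~\ref{thm:tails}(c) then forces $s=1$ and $\alpha=a+1+r$, so $h(y)$ is proportional to $y^rh_{a,r}(1/y)$. In both cases the entropies are bounded. Since $\HT_{a,r}$ has mean $a+r/2$, in both cases we also have
\begin{equation}\label{eq:two}
h(y)=O(y^r)\ \text{ as }y\to\infty,\qquad \int\Big(1+\frac{xf'(x)}{f(x)}\Big)\rho(\dd x)=-\frac r2 .
\end{equation}
We pass to subsequences freely, and we omit the index $n$ from random variables.

\paragraph{Step 1: The mean charge in the bulk is $r$.} We may assume that $\nu_n\to\nu_\infty$ weakly on the compact space $[0,\infty]^2$. Let $\varphi\in C^1_c[0,\infty)$ equal $x$ on $[0,1]$, and put $\varphi_M(x)=M\varphi(x/M)$. Then $D\varphi_M$ extends continuously to $[0,\infty]^2$, and it vanishes outside $[0,\infty)^2$. Pass to the limit in Lemma~\ref{lem:loop}(ii), using that $\cS\varphi_M$ is bounded and continuous in (W), and using \eqref{eq:dom} in (F). We obtain
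\[
\int\cS\varphi_M\,\dd\rho+\frac12\int_{[0,\infty)^2}D\varphi_M\,\dd\nu_\infty=0 .
\]
Let $M\to\infty$. Dominated convergence and \eqref{eq:two} give $\nu_\infty([0,\infty)^2)=r$.

Choose $L_n\to\infty$ so slowly that $\nu_n([0,L_n]^2)\to r$. Put $B=B_{L_n}$ and $k^\circ=\tr B$. Then
\begin{equation}\label{eq:kcirc}
\E k^\circ\to r,\qquad \lim_{L\to\infty}\limsup_n\E(k^\circ-k_L)=0 .
\end{equation}
Together with \eqref{eq:ui}, this shows that $k^\circ$ is uniformly integrable.

\paragraph{Step 2: $r$ is an integer and $B$ is nearly a projection.} Let $d=\lfloor r\rfloor$. For a positive semidefinite matrix, let $\sigma(\cdot)$ be the sum of all its eigenvalues except the $d$ largest. Expand $\det(I+uB_L)$ in elementary symmetric functions of the eigenvalues, and keep the term of degree $d+1$. Summing over ordered tuples of distinct indices, one index at a time, gives
\[
\det(I+uB_L)\ge\frac{(u\,\sigma(B_L))^{d+1}}{(d+1)!}.
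\]
For fixed $R$, we have $\E\bar g(R)\to R^{-1}\int_R^{2R}h$, which is $O(R^r)$. By \eqref{eq:move2}, for each fixed $L$,
\[
\limsup_n\E\big[g(X)e^{-c_0k}\sigma(B_L)^{(d+1)/2}\big]=O(R^{\,r-d-1})\qquad\text{as }R\to\infty .
\]
So the left side is zero. The variables $k$ and $1/g(X)$ are tight, so $\sigma(B_L)\to0$ in probability.

For large $n$, we have $\sigma(B)\le\sigma(B_L)+k^\circ-k_L$. By \eqref{eq:kcirc} and uniform integrability, $\E\sigma(B)\to0$. Now $k^\circ\le d+\sigma(B)$, while $\E k^\circ\to r\ge d$. Hence $r=d$ and $\E|k^\circ-d|\to0$. Moreover,
\begin{equation}\label{eq:proj}
\E\tr(B-B^2)\le\E[2\sigma(B)+d-k^\circ]\to0 .
\end{equation}

\paragraph{Step 3: The charges are nearly zero or one.} Let $\cE$ be the set of pairs whose two eigenvalues are at most $L_n$. Let $\cE_j$ be the set of such pairs that contain $j$, and put $B^{(j)}=\sum_{e\in\cE_j}b_eb_e^\top$, so that $B=B^{(i)}$. By \eqref{eq:charges}, $\sum_{e'}\langle b_e,b_{e'}\rangle^2=p_e$. Therefore
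\[
\tr\big(B^{(j)}-(B^{(j)})^2\big)=\sum_{e\in\cE_j}\sum_{e'\notin\cE_j}\langle b_e,b_{e'}\rangle^2 .
\]
A pair $e'\ne e$ misses at least one endpoint of $e$. Summing over $j$ thus gives
\[
\sum_j\tr\big(B^{(j)}-(B^{(j)})^2\big)\ge\sum_{e\in\cE}\sum_{e'\ne e}\langle b_e,b_{e'}\rangle^2=\sum_{e\in\cE}p_e(1-p_e).
\]
Define the set of \emph{partners} of $i$ by $\cN=\{j:\{i,j\}\in\cE,\ p_{ij}>\frac12\}$. By \eqref{eq:proj},
\begin{equation}\label{eq:zeroone}
\E\sum_{j:\{i,j\}\in\cE}\big|p_{ij}-\ind\{j\in\cN\}\big|\to0 .
\end{equation}
In particular, $\P(|\cN|=d)\to1$. By the symmetry of $\nu_n$, uniformly over Borel sets $I$,
\begin{equation}\label{eq:partners}
\E\,\#\{j\in\cN:\lambda_j\in I\}=\E[k^\circ\ind\{X\in I\}]+o(1)=d\,\rho_n(I)+o(1).
\end{equation}
So we may assume that $(\lambda_j)_{j\in\cN}$, listed in increasing order, converges in law to some $z\in(0,\infty)^d$. It satisfies $\sum_l\P(z_l\in I)=d\,\rho(I)$.

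\paragraph{Step 4: The partners determine the conditional law.} Call $j\ne i$ \emph{near} if $\lambda_j\le L_n$, and \emph{far} otherwise. Group the terms in the Cauchy--Binet expansion of $g^2$ by the set $S$ of near neighbors of $i$. This gives
\[
g(y)^2=\sum_SG_S(y),\qquad G_S=q_S^2F_S,\qquad q_S(y)=\prod_{j\in S}|y-\lambda_j|,
\]
where $F_S$ is a nonnegative combination of products of factors $(y-\lambda_j)^2$ with $j$ far. These functions are $\cG$-measurable.

The ratio $G_S(X)/g(X)^2$ is the conditional probability that the set of near neighbors of $i$ in $\cT$ is $S$. Since $\P(X\le L_n)\to1$, a union bound and \eqref{eq:zeroone} show that
\begin{equation}\label{eq:dominant}
G_\cN(X)/g(X)^2\to1\quad\text{in probability.}
\end{equation}
Suppose that this ratio exceeds $\frac12$ and that $X\le L_n$. Conditionally on the near neighbors being $\cN$, the expected number of far neighbors is then at most $2k$. For far $j$ and $0<y<L_n$, we have $(\lambda_j-y)/(\lambda_j-X)\ge1-y/L_n$. Jensen's inequality gives $F_\cN(y)/F_\cN(X)\ge(1-y/L_n)^{4k}$. Put $\zeta=g(X)/q_\cN(X)$. Since $k$ is tight, for every fixed $M$,
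\begin{equation}\label{eq:minorant}
g(y)\ge G_\cN(y)^{1/2}\ge(1-o_\P(1))\,\zeta\,q_\cN(y)\qquad\text{uniformly in }y\in(0,M].
\end{equation}

Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given $\cG$, with partner set $\cN'$. We claim that $\P(\cN'=\cN)\to1$. The following four variables are tight.
\begin{itemize}[nosep]
\item $1/g(X)$, by \eqref{eq:glow}.
\item $g(X')$, by \eqref{eq:gup}.
\item $q_\cN(X)$, by \eqref{eq:partners}.
\item $1/q_\cN(X')$. Indeed, condition on $\cG$ and $X$. The probability that $g(X')\le K$ and that $X'$ is within $\delta$ of some $\lambda_j$ with $j\in\cN$ is at most $|\cN|K\sup_x\int_{x}^{x+2\delta}f$.
\end{itemize}
By \eqref{eq:minorant}, $G_\cN(X')/g(X')^2$ is therefore bounded away from zero in probability. By \eqref{eq:dominant} applied to $X'$, the sets $S\ne\cN'$ together contribute a fraction $o_\P(1)$ of $g(X')^2$. This proves the claim.

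Now apply \eqref{eq:minorant} with $X'$ in the role of $X$, at the point $y=X$. By the claim,
\[
g(X')\le(1+o_\P(1))\,\zeta\,q_\cN(X').
\]
So for every $\varepsilon>0$, with probability tending to one, the set $\{y:g(y)\le(1+\varepsilon)\zeta q_\cN(y)\}$ has measure at least $1-\varepsilon$ under $fg$. It follows that $\zeta\int fq_\cN\ge1-o_\P(1)$. This integral is finite, since $d<\alpha-1$ in (F). Inserting the bound into \eqref{eq:minorant} gives
\[
g(y)\ge(1-o_\P(1))\,\frac{q_\cN(y)}{\int fq_\cN}\qquad\text{uniformly in }y\in(0,M].
\]
Integrate against $f$ times a nonnegative continuous function of compact support, take expectations, and let $n\to\infty$. This proves the inequality ``$\ge$'' in
\begin{equation}\label{eq:mixture}
h(y)=\E\,\frac{\prod_{l=1}^d|y-z_l|}{Z(z)},\qquad Z(z)=\int_0^\infty f(x)\prod_{l=1}^d|x-z_l|\,\dd x .
\end{equation}
Both sides integrate to one against $f$, so equality holds almost everywhere. The right side is continuous, so equality holds wherever $h$ is continuous. In particular, it holds for all large and all small $y$.

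\paragraph{Step 5: The contradiction.} All norms on the polynomials of degree at most $d$ are equivalent. Evaluating $\prod_l(x-z_l)$ at $x=-1$ therefore gives $Z(z)\ge c\prod_l(1+z_l)$.

In (W), removing the absolute values from the numerator in \eqref{eq:mixture} produces a polynomial in $y$ of degree at most $d$. It changes the integrand only when $\max_lz_l>y$. So the error is $O(y^d\rho((y,\infty)))=O(e^{-y/2})$ as $y\to\infty$.

In (F), $h_{a,r}(x)$ is proportional to $x^dh(1/x)=\E[\prod_l|xz_l-1|/Z(z)]$. Removing the absolute values again produces a polynomial of degree at most $d$. The error is $O(x^d\rho((0,1/x)))=O(e^{-x/2})$ as $x\to\infty$.

In both cases, the asymptotic expansion of $x^{-d}h_{a,r}(x)$ in powers of $1/x$ terminates. By \eqref{eq:series}, the formal series $\Psi^{-2}$ is a polynomial with constant term one. So $\Psi$ has a positive radius of convergence, which is a contradiction. \qed

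\section{Proof of Theorem~\ref{thm:fractal}}\label{app:fractal}

Let $K=\binom N2$ and $\theta=\beta K$. For $x\in\R^K$, let $\Omega(x)$ be the antisymmetric matrix with entries $x_e$ above the diagonal. Constants in this appendix may depend on $N$ and $\beta$.

We want coordinates on $\Q$ in which each coordinate rotates a single pair of the current eigenvectors. For $N\ge3$, such coordinates do not exist on any open set, because rotations in overlapping planes do not commute. They do exist on a totally disconnected set. The same phenomenon underlies the Lusin theorem for gradients of \citet{A91}.

\paragraph{Step 1: A Cantor set.} Put $r_1=(1/3)^{1/\beta}$ and $r_2=(2/3)^{1/\beta}$. Then $\gamma_0=1-r_1-r_2$ is positive, and $\log r_1/\log r_2$ is irrational. Let $\mathcal C\subset[0,1]$ be the self-similar set satisfying
\[
\mathcal C=r_1\mathcal C\ \sqcup\ (1-r_2+r_2\mathcal C).
\]
The self-similar probability measure $\mu$ with weights $\frac13,\frac23$ gives mass $\ell^\beta$ to each cylinder of length $\ell$. Such a cylinder is at distance at least $\gamma_0\ell$ from the rest of $\mathcal C$. Hence $\mu([x-r,x+r])\asymp r^\beta$ for $x\in\mathcal C$ and $0<r\le1$.

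For $x\in\mathcal C$ and $n\ge0$, let $x^{(n)}$ be the least point that can be reached from $x$ by steps within $\mathcal C$ of length at most $2^{-n}$. Then
\begin{equation}\label{eq:round}
x^{(0)}=0,\qquad x^{(n)}=y^{(n)}\ \text{ if }|x-y|\le2^{-n},\qquad |x-x^{(n)}|\le\frac{2^{-n}}{\gamma_0r_1}.
\end{equation}
For the last bound, note that such steps cannot leave a cylinder with $\gamma_0\ell>2^{-n}$, and take the smallest such cylinder containing $x$. If there is none, the right side exceeds one. We extend this notation to $\mathcal C^K$ coordinatewise.

\paragraph{Step 2: The eigenvector set.} For $x\in\mathcal C^K$, define
\[
\Phi(x)=e^{\Omega(x^{(1)}-x^{(0)})}\,e^{\Omega(x^{(2)}-x^{(1)})}\cdots\in SO(N).
\]
The $n$th exponent is $O(2^{-n})$, so the product converges. The product of all factors after the $n$th equals $I+\Omega(x-x^{(n)})+O(4^{-n})$.

Given $x\ne y$, choose $n\ge0$ with $2^{-n-1}<\|x-y\|_\infty\le2^{-n}$. By \eqref{eq:round}, $x^{(n)}=y^{(n)}$, and the first $n$ factors of $\Phi(x)$ and $\Phi(y)$ agree. Therefore
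\begin{equation}\label{eq:frame}
\Phi(x)^\top\Phi(y)=I+\Omega(y-x)+O(\|x-y\|_\infty^2).
\end{equation}
Let $\delta$ be a power of $r_1$, so that $\delta\mathcal C\subset\mathcal C$. Take $\delta$ so small that the right side of \eqref{eq:frame} is never diagonal for distinct $x,y\in(\delta\mathcal C)^K$. Define the compact set
\[
\Q=\Phi\big((\delta\mathcal C)^K\big).
\]

Fix $\lambda$ with distinct entries. By \eqref{eq:metric} and \eqref{eq:frame}, the map $x\mapsto\Phi(x)\Lambda\Phi(x)^\top$ is injective on $(\delta\mathcal C)^K$, and
\[
\|\Phi(x)\Lambda\Phi(x)^\top-\Phi(y)\Lambda\Phi(y)^\top\|_F=\big(1+O_\lambda(\|x-y\|_\infty)\big)\Big(2\sum_e\Delta_e^2(x_e-y_e)^2\Big)^{1/2}.
\]
Partition $(\delta\mathcal C)^K$ into products of small cylinders. On each piece, the two metrics in this display agree up to a factor that tends to one with the mesh. So they have the same Hausdorff measure. That is,
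\begin{equation}\label{eq:psi}
w(\lambda)=\psi\big((\sqrt2\,\delta\Delta_e)_e\big),\qquad\text{where }\ \psi(t)=\cH^\theta\Big(\prod_et_e\mathcal C\Big)\ \text{ for }t\in(0,\infty)^K .
\end{equation}

\paragraph{Step 3: The exact volume.} Hausdorff measure of non-integer dimension has no general transformation rule under unequal scalings of the axes. We obtain one here from the irrationality of $\log r_1/\log r_2$. Put
\[
\chi(t)=\psi(t)\prod_et_e^{-\beta}.
\]

First, $\chi$ is bounded above and below by positive constants. To see this, push $\mu$ forward to $t_e\mathcal C$, multiply it by $t_e^\beta$, and take the product over $e$. The resulting measure has total mass $\prod_et_e^\beta$. It gives mass $\asymp r^\theta$ to every ball of radius $r\le\min_et_e$ centered on $\prod_et_e\mathcal C$, with constants independent of $t$. It is therefore comparable to the restriction of $\cH^\theta$ to that set, uniformly in $t$ \citep[Theorem 6.9]{Ma95}.

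Second, $\chi$ is continuous, because a diagonal map close to the identity is bi-Lipschitz with constants close to one.

Third, fix all coordinates of $t$ except one, and write that coordinate as $e^s$. The set $e^s\mathcal C$ is a disjoint union of translates of $r_1e^s\mathcal C$ and $r_2e^s\mathcal C$. Additivity and translation invariance of $\cH^\theta$ show that, as a function of $s$,
\[
\chi(s)=\tfrac13\chi(s+\log r_1)+\tfrac23\chi(s+\log r_2).
\]
The theorem of \citet{CD60} states that a bounded continuous function on $\R$ that is invariant under convolution with a probability measure has every point of the support as a period. So $\log r_1$ and $\log r_2$ are both periods. They generate a dense subgroup of $\R$, so $\chi$ is constant in $s$.

The coordinate was arbitrary, so $\chi$ is a positive constant. By \eqref{eq:psi},
\[
w(\lambda)=c_{N,\beta}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
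\]

\paragraph{Step 4: The limit laws.} Take $\beta=\kappa/N$ with $N>\kappa$. The ensemble (W) is then exactly \eqref{eq:beta} with $a_N=a$. In (F), the substitution $\lambda_i\mapsto1/\lambda_i$ gives \eqref{eq:beta} with $a_N=\alpha-1-\kappa+\kappa/N$. Both limits follow from the theorem of \citet{TT21} recalled in Section~\ref{sec:background}. \qed

\end{document}
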